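\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\Reg}{\mathfrak{R}_\delta}
\newcommand{\BRMOB}{\texttt{BRMOB}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Bayesian Regret Bound for Offline Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the regret guarantee for \BRMOB, the algorithm of Petrik, Tennenholtz, and Ghavamzadeh for Bayesian offline linear bandits. The guarantee consists of a general bound and a refinement for zero-mean posteriors, which were originally proved by separate arguments. We obtain both from the first-order condition of a single policy, which maximizes its mean reward plus a multiple of the variance of its features. The argument also halves the general bound, and the resulting constant is optimal. Two examples show that the factor in the refinement must refer to a suitably chosen initial iterate, as it does in the original proof.
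\end{abstract}

\section{Introduction}

In an offline bandit, a decision maker must commit to a policy using only a log of past actions and rewards. A Bayesian summarizes the log by a posterior over the reward parameter. A natural goal is then a policy whose shortfall against the best action is small with high posterior probability.

\citet{Hong2023} bounded this shortfall for a policy that maximizes a lower confidence bound. \citet{Petrik2023} introduced \BRMOB, which minimizes an explicit upper bound on the shortfall over randomized policies. Their main guarantee (Theorem~5.2) is that its regret is at most $2\eta$, where $\eta$ is an explicit quantity of order $n^{-1/2}$ for a log of size $n$ with good coverage. For a zero posterior mean, they multiply the bound by one minus the largest action probability and show that this probability is at least $1/(d+1)$ in dimension $d$. Their proof, the only one we know, rests on a series of lemmas about risk measures and robust optimization. It then uses the greedy policy for the general bound and an active-constraint argument for the refinement.

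In this paper, we derive both claims from one comparison policy. It maximizes the posterior mean reward plus a bonus for spreading its mass over distant features. Moving a little mass to any action cannot increase this objective, which gives one inequality per action. These inequalities imply regret at most $\eta$ for every posterior mean. At zero mean, they also show that the comparison policy solves the initial program of \BRMOB, with every action in its support active, and the refinement follows. Besides this, we need only the union bound and the Markov and Cauchy--Schwarz inequalities. The complete proof, in Appendices~\ref{app:bounds} and~\ref{app:main}, uses no result of the original paper.

The idea comes from the smallest enclosing ball problem. Its dual maximizes the variance of a distribution on the given points \citep{Elzinga1972}, and the maximizers are supported on the boundary of the ball; see \citet{Lim2020} for a general treatment. Moving mass to a single point is the Frank--Wolfe step that \citet{Yildirim2008} applies to this dual. Our contribution is to add the mean reward to the dual objective, weighted so that its optimality condition bounds the regret. Related geometry appears in \citet{Bitar2024}, where distributionally robust regret penalizes the distance to the farthest feasible point. \citet{Mastin2014} study the benefit of randomization for minmax regret under scenario and interval uncertainty.

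Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation, the model, and the algorithm. Section~\ref{sec:bounds} introduces the comparison policy. Section~\ref{sec:analysis} states the regret theorem, compares the two proofs, and examines how far the theorem can be strengthened.

\section{Preliminaries}\label{sec:prelim}

We write $\Delta_k$ for the set of probability vectors in $\R^k$ and $1_a$ for the one concentrated on $a$. For a positive definite $\Sigma$, let $\|x\|_\Sigma=\sqrt{x\tr\Sigma x}$. A tilde marks a random variable. The $\alpha$-quantiles of the standard normal and the $\chi^2_d$ distributions are $z_\alpha$ and $\chi_d^2(\alpha)$. For a scalar $\tilde g\sim\mathcal N(0,1)$, we use the textbook facts
\begin{equation}\label{eq:gauss}
\Prob[\tilde g>t]\le e^{-t^2/2}\quad(t\ge0),
\qquad
\mathbb E\big[e^{\lambda\tilde g^2}\big]=(1-2\lambda)^{-1/2}\quad(\lambda<1/2).
\end{equation}

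\section{Bayesian Offline Bandits}\label{sec:model}

This section recalls the setting and the algorithm of \citet{Petrik2023}.

\subsection{Problem Definition}

There are $k$ actions, whose features $\phi_a\in\R^d$ form the columns of a matrix $\Phi$. Under a parameter $\theta$, action $a$ earns $\theta\tr\phi_a$ on average, and a policy $\pi\in\Delta_k$ earns $\theta\tr\Phi\pi$. The posterior is $\tilde\theta\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. For $\delta\in(0,1/2)$, the \emph{Bayesian regret} of $\pi$ is
\[
\Reg(\pi)=\min\Big\{r\in\R:\ \Prob\Big[\max_a\,\tilde\theta\tr(\phi_a-\Phi\pi)>r\Big]\le\delta\Big\}.
\]
The shortfall $\tilde\theta\tr(\phi_a-\Phi\pi)$ against a fixed action $a$ has mean and standard deviation
\[
\mu_a^\pi=\mu\tr(\phi_a-\Phi\pi),\qquad \sigma_a^\pi=\|\phi_a-\Phi\pi\|_\Sigma .
\]

\subsection{Optimization Algorithm}\label{sec:algorithm}

In rounds $i=0,\dots,m$, \BRMOB{} finds a minimizer $\pi^i\in\Delta_k$ and the minimum $\rho^i$ of
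\[
B_i(\pi)=\max_a\,\big(\mu_a^\pi+\nu_a^i\,\sigma_a^\pi\big).
\]
It returns an iterate $\hat\pi$ with the least value $\hat\rho=\min_i\rho^i$. In the initial round, every coefficient $\nu_a^0$ equals
\[
\nu=\min\Big\{z_{1-\delta/k},\ \sqrt{\chi_d^2(1-\delta)}\Big\}>0 .
\]
A \emph{tightening} round $i\ge1$ sets $\nu_a^i=z_{1-\xi_a}$, where $\xi$ minimizes
$\max_a\big(\mu_a^{\pi^{i-1}}+\sigma_a^{\pi^{i-1}}\sqrt{2\log(1/\xi_a)}\big)$
among positive vectors with $\sum_a\xi_a=\delta$. The original pseudo-code applies the factor $\delta$ a second time and sets $\nu_a^i=z_{1-\delta\xi_a}$. Our proof covers both versions, since it needs only that the tail levels sum to at most $\delta$.

\section{Analytical Regret Bounds}\label{sec:bounds}

We first check that the objectives $B_i$ bound the regret, and then construct a policy for which $B_0$ is small. Appendix~\ref{app:bounds} contains the proofs.

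\subsection{Validity of the Objectives}

The bounds in the first lemma are due to \citet[Theorems~4.3 and~4.5]{Petrik2023}, and the constant $5d\log(1/\delta)$ appears in \citet{Hong2023}. Standard tail estimates prove them directly.

\begin{lemma}\label{lem:valid}
We have $\Reg(\pi)\le B_i(\pi)$ for every policy $\pi$ and round $i$. In addition,
\[
\nu^2\le\min\{2\log(k/\delta),\ 5d\log(1/\delta)\}.
\]
\end{lemma}

\subsection{A Comparison Policy}

Let $s>0$ satisfy $\|\phi_a\|_\Sigma\le s$ for all $a$. Define the feature variance of a policy and an objective that rewards it:
\[
V(\pi)=\sum_a\pi_a\|\phi_a-\Phi\pi\|_\Sigma^2,
\qquad
F(\pi)=\mu\tr\Phi\pi+\frac{\nu}{2s}\,V(\pi).
\]

\begin{lemma}\label{lem:policy}
Among the maximizers of $F$ on $\Delta_k$, let $p$ be one with the fewest positive entries. Then:
\begin{enumerate}
\item[(i)] $B_0(p)\le\nu s$;
\item[(ii)] if $\mu=0$, then $p$ minimizes $B_0$ and $B_0(p)\le2(1-\max_ap_a)\,\nu s$;
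\item[(iii)] $p$ has at most $d+1$ positive entries, so $\max_ap_a\ge1/(d+1)$.
\end{enumerate}
\end{lemma}

To see why $F$ is suitable, note that an action makes $B_0(p)$ large by having a high mean or by lying far from $\Phi p$. Moving mass to it raises the first term of $F$ in the former case and the second term in the latter. The weight $\nu/(2s)$ matches the two effects through the inequality $\sigma\le(\sigma^2+s^2)/(2s)$.

\section{Regret Analysis}\label{sec:analysis}

We now express $s$ in terms of the data and state the main theorem. The proofs for this section are in Appendix~\ref{app:analysis}.

\subsection{Sample-Based Regret Bound}

Let the prior be $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$, and let the rewards carry Gaussian noise of variance $\bar\sigma^2$. After the actions $a_1,\dots,a_n$ are logged, the posterior covariance satisfies
\[
\Sigma^{-1}=\Sigma_0^{-1}+\bar\sigma^{-2}G_n,\qquad G_n=\sum_{j=1}^n\phi_{a_j}\phi_{a_j}\tr .
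\]
We adopt Assumption~5.1 of \citet{Petrik2023}, which we need only at the given $n$.

\begin{assumption}\label{asm:data}
For some $\gamma>0$, every action has $\|\phi_a\|_2\le1$ and $G_n\succeq\gamma n\,\phi_a\phi_a\tr$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:data}, for every $m\ge0$ and every choice of optimizers, the output of \BRMOB{} satisfies
\begin{equation}\label{eq:main}
\Reg(\hat\pi)\le\eta:=\sqrt{\frac{\min\{2\log(k/\delta),\ 5d\log(1/\delta)\}}{\lambda_{\max}(\Sigma_0)^{-1}+\gamma n\bar\sigma^{-2}}}\,.
\end{equation}
If $\mu=0$, the initial optimizer $\pi^0$ can be chosen so that, for every $m\ge0$,
\begin{equation}\label{eq:zero}
\Reg(\hat\pi)\le2\Big(1-\max_a\pi_a^0\Big)\eta
\qquad\text{and}\qquad
\max_a\pi_a^0\ge\frac1{d+1}.
\end{equation}
\end{theorem}

This is Theorem~5.2 of \citet{Petrik2023}, with $\eta$ in place of $2\eta$ in~\eqref{eq:main}. Their statement writes $\hat\pi_a$ for $\pi_a^0$ in~\eqref{eq:zero}, while their proof works with a suitably chosen $\pi^0$. The two policies coincide when the initial iterate is returned, in particular when $m=0$. Section~\ref{sec:limits} shows that the unrestricted statement with $\hat\pi_a$ is false.

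\subsection{Comparison with the Original Proof}

Table~\ref{tab:compare} lists what each proof uses. The probabilistic part becomes shorter because we estimate the failure event itself and never manipulate quantiles of a maximum. The covariance estimate becomes shorter because we evaluate the coverage assumption at one vector instead of inverting it.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\linewidth}p{0.44\linewidth}p{0.29\linewidth}}
\toprule
Step & \citet{Petrik2023} & This paper\\
\midrule
$\Reg\le B_i$ & Value-at-risk of a maximum, credible regions, and optimization over an ellipsoid (Lemmas B.1 and B.4--B.7) & One event, bounded in two ways\\[2pt]
Size of $\nu$ & Entropic value-at-risk (Lemma A.1) and the Laurent--Massart inequality & Markov's inequality and~\eqref{eq:gauss}\\[2pt]
Size of $\|\phi_a\|_\Sigma$ & Order reversal under matrix inversion and the Woodbury identity & One quadratic form\\[2pt]
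General bound & Comparison with the greedy policy & Inequality~\eqref{eq:foc}\\[2pt]
Zero mean & A separate quadratic program, sparsity, and an active-constraint argument & The same inequality and sparsity\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

The structural change is in the last two rows. For the bound $2\eta$ alone, the greedy comparison is already short, but it says nothing about the optimizer of $B_0$. The refinement needs the constraint of the most probable action to be active, and a sparse optimizer need not have this property (Example~\ref{ex:ties}). A maximizer of $F$ has it automatically, and the same policy gives the general bound with the better constant.

\subsection{Limitations of the Bounds}\label{sec:limits}

Nothing in this subsection is needed to prove Theorem~\ref{thm:main}. We first show that the constant in~\eqref{eq:main} is optimal and that attaining it requires randomization.

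\begin{proposition}\label{prop:sharp}
There is a sequence of instances satisfying Assumption~\ref{asm:data} along which $\min_\pi\Reg(\pi)/\eta\to1$, and another along which $\min_a\Reg(1_a)/\eta\to2$.
\end{proposition}

Next we explain the form of~\eqref{eq:zero}. Both examples below have the posterior $\mathcal N(0,I)$. It can be realized for any features of norm at most one: log each action once with reward zero, and take $\mu_0=0$, $\bar\sigma^2=2k$, and $\Sigma_0^{-1}=I-G_n/(2k)\succeq I/2$. Assumption~\ref{asm:data} then holds with $\gamma=1/k$, and $\eta\le2\sqrt{\log(k/\delta)}$.

\begin{example}\label{ex:ties}
Let $d=1$ and $m=0$, with features $-1,0,1$. Here $B_0(\pi)=\nu(1+|\Phi\pi|)$, so always playing the middle action is optimal. This policy has regret $z_{1-\delta/2}>0$, although $1-\max_a\pi_a=0$. Thus~\eqref{eq:zero} cannot hold for every initial optimizer.
\end{example}

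With tightening, no choice of optimizers allows $\pi^0$ to be replaced by $\hat\pi$ in general.

\begin{example}\label{ex:tight}
Let $d=2$ and $m=1$, with $\phi_1=(1,0)$, $\phi_2=(-1,0)$, and $\phi_3=(h,h^2)$.
\end{example}

\begin{proposition}\label{prop:tight}
In Example~\ref{ex:tight}, for all small $h>0$, the output of \BRMOB{} is unique and satisfies $\Reg(\hat\pi)>2(1-\max_a\hat\pi_a)\,\eta$.
\end{proposition}

\section{Conclusion}

Both parts of the regret guarantee for \BRMOB{} follow from one optimality condition for a policy that trades mean reward against feature variance. This shortens the proof and gives the optimal constant. The proof of Lemma~\ref{lem:policy} is deterministic and works for any $\nu>0$, so it applies to any posterior that admits a regret bound of the form $B_0$.

\begin{thebibliography}{7}

\bibitem[Bitar(2024)]{Bitar2024}
Bitar, E. Distributionally robust regret minimization. arXiv:2412.15406, 2024.

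\bibitem[Elzinga and Hearn(1972)]{Elzinga1972}
Elzinga, D.~J. and Hearn, D.~W. The minimum covering sphere problem. \emph{Management Science}, 19(1):96--104, 1972.

\bibitem[Hong et~al.(2023)]{Hong2023}
Hong, J., Kveton, B., Katariya, S., Zaheer, M., and Ghavamzadeh, M. Multi-task off-policy learning from bandit feedback. In \emph{International Conference on Machine Learning}, 2023. arXiv:2212.04720.

\bibitem[Lim and McCann(2020)]{Lim2020}
Lim, T. and McCann, R.~J. Geometrical bounds for the variance and recentered moments. arXiv:2001.11851, 2020.

\bibitem[Mastin et~al.(2014)]{Mastin2014}
Mastin, A., Jaillet, P., and Chin, S. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043, 2014.

\bibitem[Petrik et~al.(2023)]{Petrik2023}
Petrik, M., Tennenholtz, G., and Ghavamzadeh, M. Bayesian regret minimization in offline bandits. arXiv:2306.01237, 2023.

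\bibitem[Y{\i}ld{\i}r{\i}m(2008)]{Yildirim2008}
Y{\i}ld{\i}r{\i}m, E.~A. Two algorithms for the minimum enclosing ball problem. \emph{SIAM Journal on Optimization}, 19(3):1368--1391, 2008.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:bounds}}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:valid}}

Write $\tilde\theta=\mu+\Sigma^{1/2}\tilde g$ with $\tilde g\sim\mathcal N(0,I)$, and put $w_a=\Sigma^{1/2}(\phi_a-\Phi\pi)$. The shortfall against $a$ is $\mu_a^\pi+w_a\tr\tilde g$, and $\|w_a\|_2=\sigma_a^\pi$. So the largest shortfall exceeds $B_i(\pi)$ only if
\[
w_a\tr\tilde g>\nu_a^i\|w_a\|_2\quad\text{for some }a .
\]
If the $\nu_a^i$ are normal quantiles whose tail levels sum to at most $\delta$, the union bound gives this event probability at most $\delta$. Otherwise they all equal $\sqrt{\chi_d^2(1-\delta)}$. By Cauchy--Schwarz, the event then implies $\|\tilde g\|_2^2>\chi_d^2(1-\delta)$, which has probability $\delta$. This proves the first claim.

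By~\eqref{eq:gauss}, $z_{1-\delta/k}\le\sqrt{2\log(k/\delta)}$. It remains to show that $q=\Prob[\|\tilde g\|_2^2>5d\log(1/\delta)]$ is at most $\delta$. Recall that $\delta<1/2$. For $d=1$, \eqref{eq:gauss} gives $q\le2\delta^{5/2}\le\delta$. For $d\ge2$, Markov's inequality gives
\[
q\le\delta^{15d/8}\,\mathbb E\big[e^{3\|\tilde g\|_2^2/8}\big]=\delta^{15d/8}\,2^d\le\delta^{7d/8}\le\delta .
\]
This proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:policy}}

A maximizer exists because $F$ is continuous and $\Delta_k$ is compact. Let $v=V(p)$. Expanding the square shows that, for all $\pi\in\Delta_k$ and $y\in\R^d$,
\begin{equation}\label{eq:identity}
\sum_a\pi_a\|\phi_a-y\|_\Sigma^2=V(\pi)+\|\Phi\pi-y\|_\Sigma^2 .
\end{equation}
Taking $\pi=p$ and $y=0$ gives $v\le s^2$. Taking $\pi=(1-t)p+t1_a$ and $y=\Phi p$ gives $V(\pi)=(1-t)v+(t-t^2)(\sigma_a^p)^2$. The derivative of $F(\pi)$ at $t=0$ cannot be positive, and therefore
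\begin{equation}\label{eq:foc}
\mu_a^p+\frac{\nu}{2s}(\sigma_a^p)^2\le\frac{\nu}{2s}\,v\qquad\text{for every }a .
\end{equation}

\emph{(i)} Using $2s\sigma_a^p\le(\sigma_a^p)^2+s^2$ and then~\eqref{eq:foc}, we get for every $a$ that
\[
\mu_a^p+\nu\sigma_a^p\le\mu_a^p+\frac{\nu}{2s}\big((\sigma_a^p)^2+s^2\big)\le\frac{\nu}{2s}(v+s^2)\le\nu s .
\]

\emph{(ii)} If $\mu=0$, then~\eqref{eq:foc} says that every $(\sigma_a^p)^2$ is at most $v$. Since $v$ is their average under $p$, equality holds on the support of $p$, and $B_0(p)=\nu\sqrt v$. For any policy $\pi'$, identity~\eqref{eq:identity} gives
\[
B_0(\pi')^2\ge\nu^2\sum_ap_a\|\phi_a-\Phi\pi'\|_\Sigma^2\ge\nu^2v ,
\]
so $p$ minimizes $B_0$. If $b$ is a most probable action of $p$, then
\[
\sqrt v=\sigma_b^p=\Big\|\sum_{a\ne b}p_a(\phi_b-\phi_a)\Big\|_\Sigma\le2(1-p_b)\,s .
\]

\emph{(iii)} This is Carath\'eodory's argument. If $p$ had more than $d+1$ positive entries, some nonzero $x\in\R^k$ supported on them would satisfy $\Phi x=0$ and $\sum_ax_a=0$. The mean feature is fixed along $p+tx$, so $F$ is affine in $t$. Small $t$ of both signs are feasible and $t=0$ is a maximum, so $F$ is constant in $t$. Increasing $t$ until an entry vanishes gives a maximizer with fewer positive entries, a contradiction. \qed

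\section{Proofs of Section~\ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $s=(\lambda_{\max}(\Sigma_0)^{-1}+\gamma n\bar\sigma^{-2})^{-1/2}$, so that $\nu s\le\eta$ by Lemma~\ref{lem:valid}. Fix an action $a$, and let $u=\Sigma\phi_a$ and $\tau=\phi_a\tr u=\|\phi_a\|_\Sigma^2$. Assumption~\ref{asm:data} gives $\tau\le\|u\|_2$ and
\[
\tau=u\tr\Sigma^{-1}u\ge\frac{\|u\|_2^2}{\lambda_{\max}(\Sigma_0)}+\frac{\gamma n}{\bar\sigma^2}(\phi_a\tr u)^2\ge\frac{\tau^2}{s^2}.
\]
Hence $\|\phi_a\|_\Sigma\le s$, and Lemma~\ref{lem:policy} applies with this $s$. By Lemmas~\ref{lem:valid} and~\ref{lem:policy}(i),
\[
\Reg(\hat\pi)\le\hat\rho\le\rho^0\le B_0(p)\le\nu s\le\eta .
\]
If $\mu=0$, part~(ii) allows the choice $\pi^0=p$ and bounds $B_0(p)$ in this chain by $2(1-\max_a\pi_a^0)\eta$. Part~(iii) gives $\max_a\pi_a^0\ge1/(d+1)$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

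Here and in the next proof we use the standard asymptotic $z_{1-\epsilon}\sim\sqrt{2\log(1/\epsilon)}$ as $\epsilon\to0$. In both sequences, take the prior $\mathcal N(0,I)$, $\bar\sigma=1$, zero logged rewards, $G_n=I$, and $\gamma=1/n$. The posterior is then $\mathcal N(0,s^2I)$ with $s^2=1/2$.

For the first sequence, fix $\delta$, let $\Phi=I$ with $d=k\to\infty$, and log each action once. The largest shortfall of $\pi$ is $s(\max_a\tilde g_a-\pi\tr\tilde g)$ with $\tilde g\sim\mathcal N(0,I)$. For a fixed $c\in(0,1)$, we have $\Prob[\max_a\tilde g_a>c\sqrt{2\log k}]\to1$, while $\Prob[\pi\tr\tilde g\le0]=1/2>\delta$. So, for large $k$, every policy has regret at least $cs\sqrt{2\log k}$. Since $\eta\sim s\sqrt{2\log k}$, this and Theorem~\ref{thm:main} give the first limit.

For the second sequence, let $d=1$, take the features $\pm1$, and log one action. The largest shortfall of either deterministic policy is distributed as $2s\max\{\tilde g,0\}$, so its regret is $2sz_{1-\delta}$. Since $\eta=s\sqrt{2\log(2/\delta)}$, the ratio tends to $2$ as $\delta\to0$. \qed

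\subsection{Proof of Proposition~\ref{prop:tight}}

The three features are affinely independent, so a policy is determined by $\Phi\pi$. For small $h$, their smallest enclosing ball is the unit ball. Thus $\Phi\pi^0=0$ and $\rho^0=\nu$.

The tightening step equalizes its three terms. It chooses $\xi_a=\exp(-R^2/(2\|\phi_a\|_2^2))$, with $R>0$ determined by $\sum_a\xi_a=\delta$. Write $\nu_a$ for $\nu_a^1$. As $h\to0$,
\[
R\to R_0:=\sqrt{2\log(2/\delta)},\qquad \nu_1=\nu_2\to z:=z_{1-\delta/2}<R_0,\qquad h\nu_3\to R_0 .
\]
By the triangle inequality and its equality case, $\max_{a\in\{2,3\}}\nu_a\|\phi_a-c\|_2$ has the unique minimizer
\[
c=\frac{\nu_2\phi_2+\nu_3\phi_3}{\nu_2+\nu_3}=\big((1-z/R_0)\,h,\ 0\big)+o(h).
\]
For small $h$, this point is closer to $\phi_1$ than to $\phi_2$. The term of action~1 therefore does not raise the maximum, and $\Phi\pi^1=c$. It follows that $\rho^1=\nu_2\|\phi_2-c\|_2\to z$. Now $z<z_{1-\delta/3}$ and $z^2=\chi_1^2(1-\delta)<\chi_2^2(1-\delta)$, so $z<\rho^0$. Hence \BRMOB{} returns $\hat\pi=\pi^1$ for small $h$.

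We have $\hat\pi_3=\nu_3/(\nu_2+\nu_3)\to1$ and $\eta$ is bounded, so $2(1-\max_a\hat\pi_a)\eta\to0$. On the other hand, the largest shortfall is at least $|\tilde\theta_1|-c\tr\tilde\theta$ with $c\to0$. Thus $\liminf_{h\to0}\Reg(\hat\pi)\ge z_{1-\delta/2}>0$. \qed

\medskip
The inequality also fails for the version $\nu_a^1=z_{1-\delta\xi_a}$ mentioned in Section~\ref{sec:algorithm}. Take $\delta=0.4$ and replace $z$ by $z_{1-\delta^2/2}\approx1.41$. Embed the example in $\R^3$ and add three actions at $((1-z/R_0)h,0,0)$. Then $z$ is still below $R_0\approx1.79$ and $\rho^0=z_{1-\delta/6}\approx1.50$. The new actions have coefficients $O(1/h)$ and lie within $o(h)$ of $c$, so their terms tend to zero. The second coordinate of $c$ still forces $\hat\pi_3=\nu_3/(\nu_2+\nu_3)$, and the argument concludes as before.

\end{document}
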